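\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Simes}{\mathsf S}
\numberwithin{equation}{section}
\title{Sharp uniform FDR bounds for the Benjamini--Hochberg procedure beyond Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Wei showed that the Benjamini--Hochberg procedure at level $q$ has false discovery rate (FDR) $O(q\log(1/q))$ in every dimension when the true-null statistics are jointly Gaussian. We prove this bound for all noise vectors dominated by a Gaussian vector in convex order, and we find its sharp constant. The worst-case FDR over dimensions, signals and dominated noise laws is $eq\log(1/q)+O(q)$ for both one- and two-sided tests. For two-sided tests and $q\le e^{-2}$ the remainder lies between $0$ and $2q$. The class includes conditional expectations of Gaussian vectors, strongly log-concave noise and normal-scores rank statistics. Domination of moment generating functions does not suffice. We also prove a bound of order $q\log(1/q)$ for slightly shrunken self-normalized sums of independent symmetric observations, with no condition on their moments, the dependence between coordinates, the sample size or the number of tests.
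\end{abstract}

\section{Introduction}\label{sec:intro}

How much of the Gaussian model does the Benjamini--Hochberg (BH) procedure need in order to have a dimension-free guarantee? With $m$ arbitrarily dependent $p$-values, the FDR bound of \citet{BY} for the procedure of \citet{BH} grows like $q\log m$. \citet{Su} asked whether the dependence on $m$ disappears for Gaussian statistics, and \citet[Theorem~3.1]{Wei} showed that it does. For small $q$, jointly Gaussian nulls give $\FDR\le eq\log(1/q)$ with two-sided tests, and a bound about twice as large with one-sided tests. That proof uses the independence of each null statistic from its regression residuals, so it no longer applies once the data have been ranked, rounded or truncated.

Call a random vector $Z$ \emph{Gaussian-dominated} if there is a correlation matrix $\Sigma$, possibly singular, such that
\begin{equation}\label{eq:dom}
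 \E F(Z)\le \E F(Z^\circ),\qquad Z^\circ\sim N(0,\Sigma),
\end{equation}
for every nonnegative convex function $F$. The matrix need not be known, and $Z$ may be discrete or asymmetric. Let $W(q)$ be the supremum of the FDR of ordinary BH, applied to the normal $p$-values of $X=\theta+Z$, over all $m$, all $\theta\in\R^m$ and all Gaussian-dominated $Z$. For two-sided tests we prove
\begin{equation}\label{eq:headline}
 eq\log(1/q)\ \le\ W(q)\ \le\ eq\log(1/q)+e(e-2)q,\qquad 0<q\le e^{-2}.
\end{equation}
The same holds for one-sided tests with another absolute constant in place of $e(e-2)$. Thus Wei's theorem extends to a nonparametric class, its one-sided leading coefficient is halved, and the resulting coefficient is optimal on that class. The upper bound constrains only the true nulls. The lower bound uses fixed means and a dominated noise vector for the signals as well.

The upper bound compares the Simes statistic \citep{Simes} with a maximum of geometric means of the $p$-values. The logarithm of this maximum is convex in the data, so Gaussian bounds for it transfer through \eqref{eq:dom} with no loss in the leading term. For one-sided tests we need a new Gaussian maximal inequality, because the relevant convex sets are not symmetric. For the lower bound we build Gaussian nulls whose exceedance ratio imitates a geometric Brownian motion as the threshold rises. Rounding each statistic to a conditional mean then multiplies that ratio by $e$.

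Can normal calibration be justified with no Gaussian vector in the background? Random signs have unit variance but are not Gaussian-dominated. Section~\ref{sec:signs} treats their linear combinations by a separate argument. It gives a finite-sample bound of order $q\log(1/q)$ for symmetric multivariate observations with unknown scales, after a correction that vanishes in large samples with finite fourth moments.

The closest earlier work is \citet{Wei}, whose two-sided maximal inequality is our starting point. For Gaussian statistics, \citet{Dobriban} showed that BH can exceed its nominal level and \citet{Lei} showed that the inflation is unbounded as $q\downarrow0$. \citet{ShangGuo} obtained dimension-free bounds under decaying Gaussian correlations. The non-Gaussian bound of \citet{Su} assumes positive regression dependence among the nulls, whereas \eqref{eq:dom} allows correlations of any sign and size. Passing from convex comparisons to tail bounds is a classical device for a single statistic \citep{Meng,Pinelis}. Here it is applied to all BH ranks at once.

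\section{A maximal inequality under convex order}\label{sec:max}

Consider $n$ statistics $z_1,\ldots,z_n$, and let $\bar\Phi$ be the standard normal survival function. Put $\psi_i(z)=-\log\{2\bar\Phi(|z|)\}$ if test $i$ is two-sided and $\psi_i(z)=-\log\bar\Phi(z)$ if it is right-sided. A left-sided test is reduced to a right-sided one by a sign change, which preserves \eqref{eq:dom}. Both functions are convex because the normal hazard increases. Write $Y_i=\psi_i(z_i)$, $P_i=e^{-Y_i}$ and $\Simes=\min_k nP_{(k)}/k$. Define
\begin{equation}\label{eq:Lambda}
 H_b=\frac{e^b}{n}\sum_{i=1}^n(Y_i-b)_+,\qquad
 \Lambda(z)=\log\sup_{b\in\R}H_b ,
\end{equation}
and let $\Lambda^*$ denote $\Lambda$ when all tests are two-sided. The identity in the next lemma is a logarithmic form of \citet[Lemma~S7.1]{Wei}.

\begin{lemma}\label{lem:convex}
With $S$ ranging over the nonempty subsets of $\{1,\ldots,n\}$,
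\begin{equation}\label{eq:subsets}
 \Lambda=\max_S\Big\{\frac1{|S|}\sum_{i\in S}Y_i+\log\frac{|S|}{n}\Big\}-1 .
\end{equation}
Hence $\Lambda$ is convex, $1/\Simes\le e^{\Lambda+1}$, and $\Lambda(\pm z)\le\Lambda^*(z)+\log2$.
\end{lemma}

\begin{proof}
The sum in $H_b$ is the positive part of $\max_S|S|(\bar Y_S-b)$, where $\bar Y_S$ is the mean over $S$. The maximum of $e^b(\bar Y_S-b)$ in $b$ is $e^{\bar Y_S-1}$. This proves \eqref{eq:subsets}, which is a maximum of convex functions. Taking $S$ to index the $k$ smallest $p$-values gives $e^{\Lambda+1}\ge k/(nP_{(k)})$. The last assertion follows from $\bar\Phi(\pm z)\ge\bar\Phi(|z|)$.
\end{proof}

\begin{theorem}[Maximal inequality for dominated noise]\label{thm:max}
There is an absolute constant $C_0$ such that, for every Gaussian-dominated $Z$ and every nonnegative nondecreasing convex $\Psi$ on $\R$,
\begin{equation}\label{eq:max}
 \E\Psi(\Lambda(Z))\le\Psi(0)+\int_0^\infty\Psi'(r)\big(e^{-r}+C_0e^{-9r/8}\big)\,dr .
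\end{equation}
If all tests are two-sided, \eqref{eq:max} holds with $C_0=0$.
\end{theorem}

\begin{proof}
The function $\Psi\circ\Lambda$ is convex by Lemma~\ref{lem:convex}. In view of \eqref{eq:dom} it suffices to prove, for Gaussian $Z$ and $r>0$,
\begin{equation}\label{eq:tail}
 \Prob(\Lambda>r)\le e^{-r}+C_0e^{-9r/8}.
\end{equation}

\emph{Two-sided tests.} \citet[Theorem~2.1]{Wei} states that $\Prob(\sup_{b\ge0}H_b\ge h)\le1/h$ for two-sided tests and every Gaussian correlation matrix. For $b<0$ we have $H_b=e^b(H_0-b)\le\max(1,H_0)$. Therefore
\begin{equation}\label{eq:twosided}
 \Prob(\Lambda^*>r)\le e^{-r},\qquad r>0 .
\end{equation}

For general sides we may assume that $r$ exceeds a large absolute constant, by enlarging $C_0$. We divide the scales of each test into early and late ones. The early scales are handled by symmetrization. On the late scales the lack of symmetry is shown to cost little.

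\emph{Notation.} Write $Z_i=a_i^\top G$ with unit vectors $a_i$ and a standard Gaussian vector $G$ of law $\gamma$. Regard all statistics as functions of $G$. The sets $K_s=\{\Lambda^*\le s\}$ are symmetric and convex, and $\gamma(K_s^c)\le e^{-s}$. Put $G_i=G-Z_ia_i$ and
\[
 \kappa_{i,D}(z)=\Prob(G_i+za_i\in D).
\]
For convex $D$ this function is log-concave \citep{Prekopa}. If $D$ is also symmetric, it is even and nonincreasing on $[0,\infty)$.

For $b\ge\log2$ let $\nu_{i,b}$ be the probability measure with density $h_{i,b}=e^b(Y_i-b)_+$ relative to $\gamma$. Let $\zeta_i$ be the inverse of $\psi_i$ restricted to $[0,\infty)$. It is increasing and $2$-Lipschitz, since the hazard exceeds $1/2$ there. As $Y_i$ is standard exponential,
\begin{equation}\label{eq:tilt}
 \nu_{i,b}(D)=\E\,\kappa_{i,D}\big(\sigma_i\zeta_i(b+\Gamma)\big).
\end{equation}
Here $\Gamma$ has density $we^{-w}$ on $w>0$, and $\sigma_i$ is $1$ for a right-sided test and an independent fair sign for a two-sided test. In particular, $\nu_{i,b}(D)$ is nonincreasing in $b$ for symmetric convex $D$, as in Wei's proof. Set
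\[
 s=\frac{7r}8,\quad \eta=e^{-r/4},\quad
 z_i=\inf\{z\ge0:\kappa_{i,K_s}(z)\le1-\eta\},\quad
 b_i=\max\{\log2,\ \psi_i(z_i)-r\}.
\]
The choice $S=\{i\}$ in \eqref{eq:subsets} shows that $z_i$ is finite. Fix scales $\log2\le\beta_1<\cdots<\beta_J$, abbreviate $\nu_{i,\beta_l}$ to $\nu_{il}$, and split $H_{\beta_l}=E_l+F_l$, where
\[
 E_l=\frac1n\sum_{i:\,\beta_l<b_i}h_{i,\beta_l},\qquad
 F_l=\frac1n\sum_{i:\,\beta_l\ge b_i}h_{i,\beta_l}.
\]
Both functions are convex and at most $2e^{\Lambda^*}$.

\emph{Early scales.} If $\beta_l<b_i$, then \eqref{eq:tilt} gives $\nu_{il}(K_s^c)\le\eta+\Prob(\Gamma>r)\le2\eta$. Let $A_l$ be the set of $g$ with $E_k(g)\le2e^s$ and $E_k(-g)\le2e^s$ for all $k\le l$, with $A_0$ the whole space. These sets are symmetric, convex and contain $K_s$. On the symmetric set $A_{l-1}\setminus A_l$ we have $E_l(g)+E_l(-g)>2e^s$. Hence
\[
 e^s\gamma(A_J^c)\le\sum_l\int_{A_{l-1}\setminus A_l}E_l\,d\gamma
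 =\frac1n\sum_i\sum_{l:\,\beta_l<b_i}\big\{\nu_{il}(A_l^c)-\nu_{il}(A_{l-1}^c)\big\}.
\]
Since $\nu_{il}(A_{l-1}^c)\ge\nu_{i,l-1}(A_{l-1}^c)$, the inner sum is at most $\nu_{il}(A_l^c)$ at its last index, and so at most $2\eta$. Thus
\begin{equation}\label{eq:early}
 \gamma(A_J^c)\le2e^{-9r/8}.
\end{equation}

\emph{Sections of asymmetric sets.} Let $D$ be convex with $K_{r-2}\subseteq D\subseteq K_{2r}$, and put $\delta=e^{2-r}$ and $\ell_i(z)=\log(1+\min\{z,4z_i\})$. We claim that
\begin{equation}\label{eq:section}
 \kappa_{i,D}(\pm z')-\kappa_{i,D}(\pm z)\le16\delta\{\ell_i(z')-\ell_i(z)\},\qquad 0\le z<z'.
\end{equation}
Replacing $D$ by $-D$ reduces this to the plus sign. Write $\kappa=\kappa_{i,D}$.

For $x>4z_i$, the event $\Lambda^*(G_i+xa_i/4)>7r/8$ has probability at least $\eta$. Also $\Prob\{\Lambda^*(G_i)>r/2\}\le e^{-r/2}$, because the central section of $K_{r/2}$ is the largest. When the first event occurs and the second does not, convexity gives $\Lambda^*(G_i+xa_i)>7r/2-3r/2=2r$. Hence $\kappa(x)\le1-\eta/2$ for $x>4z_i$.

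On the other hand, $\gamma(D^c)\le\delta$ and $\Prob(-2\le Z_i\le-1)>1/8$, so $\kappa(x_0)\ge1-8\delta>1-\eta/2$ for some $x_0\in[-2,-1]$. Suppose $\kappa(z')>\kappa(z)$, as otherwise \eqref{eq:section} is immediate. Then $\log\kappa$ is finite and concave on $[x_0,z']$. Its right derivative at $x\in[z,z')$ is at most
\[
 \frac{\log\kappa(x)-\log\kappa(x_0)}{x-x_0}\le\frac{16\delta}{1+x}\,\one\{x\le4z_i\}.
\]
Integrate and use $\kappa(z')-\kappa(z)\le\log\kappa(z')-\log\kappa(z)$ to obtain \eqref{eq:section}.

\emph{Late scales.} Put $\lambda=e^r-2e^s-1$, $D_0=K_{2r}$ and $D_l=D_{l-1}\cap\{F_l\le\lambda\}$. Each $D_l$ is convex, and it contains $K_{r-2}$ because $2e^{r-2}\le\lambda$. Summation by parts gives
\[
 \lambda\,\gamma(D_0\setminus D_J)
 \le\frac1n\sum_i\sum_{l:\,\beta_l\ge b_i}\nu_{il}(D_{l-1}\setminus D_l)
 \le1+\frac1n\sum_i\sum_{l<J:\,\beta_l\ge b_i}(\nu_{i,l+1}-\nu_{il})(D_l).
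\]
Apply \eqref{eq:tilt} and \eqref{eq:section} with the same $\Gamma$ for every $l$. The resulting increments of $\ell_i$ telescope. All arguments of $\ell_i$ are at least $(z_i-2r)_+$, so each of the last inner sums is at most
\[
 16\delta\log\frac{1+4z_i}{1+(z_i-2r)_+}\le16\delta\log(4+8r).
\]
Together with \eqref{eq:twosided} and \eqref{eq:early}, this yields
\[
 \Prob\Big(\max_lH_{\beta_l}>e^r-1\Big)
 \le2e^{-9r/8}+e^{-2r}+\frac{1+16\delta\log(4+8r)}{\lambda}
 =e^{-r}+O(e^{-9r/8}).
\]
The bound does not depend on the grid, so by continuity it holds for the supremum over $b\ge\log2$. For $b<\log2$ we have $H_b\le e^b(\log2-b)+H_{\log2}\le1+H_{\log2}$. This proves \eqref{eq:tail}.
\end{proof}

\subsection{A global-null Simes bound}

\begin{corollary}\label{cor:simes}
For Gaussian-dominated $Z$ and $t>0$, $\Prob(\Simes\le t)\le e^2t$ if all tests are two-sided, and $\Prob(\Simes\le t)\le2e^2t$ for any assignment of sides.
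\end{corollary}

\begin{proof}
For $x\ge1$, apply Theorem~\ref{thm:max} to $\Lambda^*$ with $\Psi(r)=(r-x+1)_+$. This gives $\Prob(\Lambda^*\ge x)\le e^{1-x}$, which also holds trivially for $x<1$. Now use Lemma~\ref{lem:convex}.
\end{proof}

\section{Uniform consistency for dominated noise}\label{sec:main}

Let $X=\theta+Z$ in $\R^m$. A two-sided test of $\theta_i=0$ uses $P_i=2\bar\Phi(|X_i|)$ and a right-sided test of $\theta_i\le0$ uses $P_i=\bar\Phi(X_i)$. BH rejects the $R$ smallest $p$-values, where $R$ is the largest $k$ with $P_{(k)}\le qk/m$, or zero if there is none. Let $I_0$ be the set of true nulls and $\pi_0=|I_0|/m$. If $V$ true nulls are rejected, then $\FDP=V/(R\vee1)$ and $\FDR=\E\,\FDP$.

\begin{theorem}[FDR consistency under convex order]\label{thm:main}
Suppose $(Z_i)_{i\in I_0}$ is Gaussian-dominated. The other $p$-values may depend on it arbitrarily. Put $u=\pi_0q$ and assume $0<u\le e^{-2}$. If all true-null tests are two-sided, then
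\begin{equation}\label{eq:main}
 \Prob(\FDP\ge x)\le\frac{e^2u}{x}\quad(0<x\le1),\qquad
 \FDR\le eu\log(1/u)+e(e-2)u .
\end{equation}
For one-sided tests or any prespecified mixture of sides, $\Prob(\FDP\ge x)\le2e^2u/x$ and
\begin{equation}\label{eq:main-one}
 \FDR\le eu\log(1/u)+Cu
\end{equation}
with an absolute constant $C$.
\end{theorem}

\begin{proof}
Compute $\Simes$ and $\Lambda$ from $(Z_i)_{i\in I_0}$. A negative null mean in a right-sided test only increases its $p$-value. If $V>0$, the $V$th smallest null $p$-value is at most $qR/m$, so $\Simes\le uR/V$. This is the linking inequality of \citet{Su}. With Lemma~\ref{lem:convex} it gives
\begin{equation}\label{eq:link}
 \FDP\le\min\{1,u/\Simes\}\le\min\{1,ue^{\Lambda+1}\}.
\end{equation}
The tail bounds follow from Corollary~\ref{cor:simes}.

Integrating those tail bounds would lose a factor $e$ or $2e$. Instead put $r_0=\log(1/u)-2\ge0$ and
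\[
 \Psi(r)=\begin{cases}ue^{r+1},&r\le r_0,\\ e^{-1}+(1-e^{-1})(r-r_0),&r>r_0.\end{cases}
\]
This function is increasing, and it is convex because $1-e^{-1}>e^{-1}$. On $[r_0,r_0+1]$ it is the chord of $ue^{r+1}$, and $\Psi(r_0+1)=1$. Hence $\FDP\le\Psi(\Lambda)$. Moreover,
\[
 \Psi(0)+\int_0^\infty\Psi'(r)e^{-r}\,dr=eur_0+e^{-r_0}=eu\log(1/u)+e(e-2)u .
\]
Theorem~\ref{thm:max} now proves \eqref{eq:main}. Since $\Psi'(r)\le(e-1)ue^{r+1}$, the additional term in \eqref{eq:max} is at most $8e(e-1)C_0u$. This proves \eqref{eq:main-one}.
\end{proof}

\subsection{Examples of dominated noise}

By Jensen's inequality, $\E(Z^\circ\mid\mathcal F)$ satisfies \eqref{eq:dom} for every $\sigma$-field $\mathcal F$. This covers Gaussian statistics replaced by their conditional means given incomplete data. It also covers a correlated Brownian motion observed at any stopping time $\tau\le1$.

If $\xi$ has a log-concave density with respect to standard Gaussian measure, then $\xi-\E\xi$ is dominated in convex order by a standard Gaussian vector \citep{Harge}. Hence any family of unit linear contrasts of $\xi-\E\xi$ is Gaussian-dominated. An example is a standard Gaussian vector conditioned to lie in a convex set.

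The next application is distribution-free. Suppose that one response and $m$ features are recorded on $N$ subjects. Let $R_1,\ldots,R_N$ be the ranks of the responses, and let $s_k$ be the expected $k$th order statistic of $N$ independent standard normals. Center the $i$th feature and scale it to a unit vector $c_i\in\R^N$. The normal-scores statistics \citep{Terry} are $X_i=\sum_kc_{ik}s_{R_k}$, used here without further rescaling.

\begin{corollary}[Normal-scores screening]\label{cor:ranks}
Suppose that, given the features in $I_0$, the responses are exchangeable and have no ties. Then BH applied to the normal $p$-values of $X_1,\ldots,X_m$ satisfies the bounds of Theorem~\ref{thm:main}, for all $N$, all $m$ and any dependence among the features.
\end{corollary}

\begin{proof}
Condition on the null features. The ranks form a uniform permutation. If $G\sim N(0,I_N)$, its ranks are independent of its order statistics, so $(s_{R_k})_k$ has the law of $\E(G\mid\text{ranks of }G)$. Hence $(X_i)_{i\in I_0}$ is dominated by $(c_i^\top G)_{i\in I_0}$.
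\end{proof}

\subsection{Why exponential moments do not suffice}

\begin{proposition}\label{prop:subgaussian}
For every $q\in(0,1)$ there are vectors $Z$ with $\E e^{a^\top Z}\le e^{\|a\|^2/2}$ for all $a$ and with valid two-sided normal $p$-values, for which the global-null FDR is arbitrarily close to one.
\end{proposition}

\begin{proof}
Take $J\ge4/q$ and large $x_1<\cdots<x_J$ such that $p_j=2\bar\Phi(x_j)$ satisfies $p_{j+1}\le p_j/2$ and $w_j:=2p_j/q\le e^{-x_j^2/2}$. Draw $j$ uniformly. Given $j$, let the $Z_i$ be independent, equal to $\pm x_j$ with probability $w_j/2$ each, and zero otherwise. Their even moments obey $w_jx_j^{2l}\le(2l/e)^l\le(2l-1)!!$, which gives the exponential moment bound. Also $\Prob(P_i\le p_j)=J^{-1}\sum_{l\ge j}w_l\le p_j$, so the $p$-values are valid. Given $j$, the proportion of $p$-values equal to $p_j$ tends to $2p_j/q$ as $m\to\infty$. Thus BH rejects with probability tending to one.
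\end{proof}

\section{Sharp FDR under convex order}\label{sec:sharp}

\begin{theorem}[Attainment of the coefficient]\label{thm:sharp}
For one-sided tests and for two-sided tests, $W(q)\ge eq\log(1/q)$ whenever $0<q<1/e$. Consequently, under either convention,
\[
 W(q)=eq\log(1/q)+O(q)\qquad(q\downarrow0).
\]
\end{theorem}

The construction uses small loadings at high thresholds, as in \citet{Lei}, and signals that select the most damaging rank, as in \citet{Su}. Its new ingredients are a hierarchy of factors acting on successively shorter ranges of thresholds, and a conditioning that rounds the nulls and steers the signals together.

\subsection{An exceedance ratio that imitates a martingale}

For a finitely supported symmetric probability measure $\mu$ on $\R^d$, put
\[
 f_v(g)=\int\exp\big(v\,t^\top g-v^2\|t\|^2/2\big)\,\mu(dt).
\]
Each block in the next proof is a sparse normal mixture, in the regime where its log-likelihood ratio is asymptotically Gaussian \citep{Ingster}.

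\begin{lemma}\label{lem:martingale}
For $0<a<1$ and $\epsilon>0$ there are $d$, $\mu$ and $0<v_0<\cdots<v_J<1$ such that, with $G\sim N(0,I_d)$,
\[
 \E\min\Big\{1,\ a\max_jf_{v_j}(G)\Big\}\ge a\{1+\log(1/a)\}-\epsilon .
\]
\end{lemma}

\begin{proof}
Fix $J$, $\Delta>0$ and $M>1$, and put $v_j=1-M^{-j-1/2}$. Let $\R^d$ consist of $J$ blocks of $N$ coordinates. Under $\mu$ the coordinates are independent. One in block $l$ equals $\pm M^{l/2}$ with probability $w_l/2$ each and is zero otherwise, where $Nw_l^2(\cosh M^l-1)=\Delta$. Then
\[
 f_v(G)=\prod_{l=1}^J\prod_{k=1}^N\{1+w_l\xi_{lk}(v)\},\qquad
 \xi_{lk}(v)=e^{-v^2M^l/2}\cosh(vM^{l/2}G_{lk})-1 .
\]
The variables $\xi_{lk}(v)$ exceed $-1$, are centered, and have all moments. They satisfy $\E\xi_{lk}(v)\xi_{lk}(v')=\cosh(vv'M^l)-1$. Let $N\to\infty$ and expand the logarithm to second order. By the central limit theorem and the law of large numbers, $(\log f_{v_j}(G))_j$ converges in law to a Gaussian vector with covariances
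\[
 c_{jj'}=\Delta\sum_{l=1}^J\frac{\cosh(v_jv_{j'}M^l)-1}{\cosh M^l-1}
\]
and means $-c_{jj}/2$. Now $(1-v_jv_{j'})M^l$ is of order $M^{l-\min(j,j')-1/2}$, so $c_{jj'}\to\Delta\min(j,j')$ as $M\to\infty$. The iterated limit of $(f_{v_j}(G))_j$ is therefore $\exp(B_t-t/2)$ at the times $t=j\Delta$, for a Brownian motion $B$.

The supremum of this process over $t\ge0$ has tail $1/h$ for $h\ge1$. The mean of the minimum of $1$ and $a$ times that supremum is $a\{1+\log(1/a)\}$. Let $\Delta\downarrow0$ and $J\Delta\to\infty$, and use bounded convergence.
\end{proof}

\subsection{Why rounding supplies the factor $e$}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $p(y)=\bar\Phi(y)$ for one-sided tests and $p(y)=2\bar\Phi(y)$ for two-sided tests. Fix $\mu$ and $v_0,\ldots,v_J$ as in Lemma~\ref{lem:martingale}, a number $0<\epsilon<1/2$ and an integer $L\ge1$. We let $m\to\infty$ and then $x\to\infty$. Put
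\[
 y_j=v_jx,\qquad y_{J+1}=\infty,\qquad \tau_j=(1+\epsilon)p(y_j)/e .
\]
Let $j(g)$ be the first index maximizing $f_{v_j}(g)$, and set
\[
 \rho(g)=\min\big\{1,\ (1-2\epsilon)eqf_{v_{j(g)}}(g)\big\}.
\]

\emph{The Gaussian vector.} For $0\le j\le J$ and $1\le k\le L$, form a group of $\lceil m\tau_j/(qL)\rceil$ signals with mean $y_j$ and common noise $U_{jk}$. The remaining coordinates are nulls with mean zero, and their proportion tends to one. Give them noise
\[
 Z_i^\circ=t_i^\top G/x+\sqrt{1-\|t_i\|^2/x^2}\;\varepsilon_i .
\]
Here the $t_i$ are fixed points of the support of $\mu$ whose empirical law tends to $\mu$. The coordinates of $G$, the $U_{jk}$ and the $\varepsilon_i$ are independent standard normals. This defines a centered Gaussian vector $Z^\circ$ with unit variances.

\emph{The conditioning.} Partition $\R$ into the cells $[y_j,y_{j+1})$, their reflections, and $(-y_0,y_0)$. Put $s_{jk}(g)=1$ if $j=j(g)$ and $k\le\lceil L(1-\rho(g))\rceil$, and $s_{jk}(g)=-1$ otherwise. With $D=(J+1)L$, let $A$ be an event whose conditional probability given all the Gaussian variables is
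\[
 1-\epsilon+\frac\epsilon D\sum_{j,k}s_{jk}(G)\operatorname{sign}(U_{jk}).
\]
Then $\Prob(A)=1-\epsilon$, and $A$ is independent of $(G,(\varepsilon_i)_i)$. Let $\mathcal F$ record whether $A$ occurs and, when it does, the value of $G$ and the cell of each null $Z_i^\circ$. The noise vector $Z=\E(Z^\circ\mid\mathcal F)$ is Gaussian-dominated. On $A$, a null statistic is the conditional mean of $Z_i^\circ$ given $G$ and its own cell. A signal in group $(j,k)$ equals
\[
 y_j+\delta s_{jk}(G),\qquad \delta=\frac{\epsilon\sqrt{2/\pi}}{D(1-\epsilon)} .
\]
The number $\delta$ does not depend on $m$ or $x$.

\emph{The nulls.} Work on $A$ and fix $G=g$. The normal tail asymptotics give, for each of the finitely many loadings,
\[
 \frac{\Prob(y_j\le\pm Z_i^\circ<y_{j+1}\mid G=g)}{\bar\Phi(y_j)}
 \longrightarrow\exp\big(\pm v_jt_i^\top g-v_j^2\|t_i\|^2/2\big).
\]
The conditional mean on that cell is $\pm\{y_j+(1+o(1))/y_j\}$. On a tested tail, the rounded $p$-value is therefore $(1+o(1))p(y_j)/e$, which is below $\tau_j$. By the law of large numbers and the symmetry of $\mu$, at least $(1-o(1))mf_{v_j}(g)p(y_j)$ nulls have $p$-values at most $\tau_j$. For $\tau=\tau_{j(g)}$ this count is eventually at least $\rho(g)m\tau/q$.

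\emph{The signals.} The signals with $s_{jk}(g)=1$ have $p$-value $p(y_{j(g)}+\delta)<\tau$. Their number lies between $(1-\rho(g))m\tau/q$ and $(1-\rho(g)+1/L)m\tau/q+L$. Hence at least $m\tau/q$ of the $p$-values are at most $\tau$, and $R\ge m\tau/q$.

If a group with $s_{jk}(g)=-1$ is rejected, then $R\ge mp(y_j-\delta)/q$. Its size is then $o(R)$, since $\tau_j/p(y_j-\delta)\to0$. There are only $D$ groups, so
\[
 \FDP\ge\rho(g)-1/L-o(1).
\]
Fatou's lemma, applied to each of the two limits, gives $W(q)\ge(1-\epsilon)\{\E\rho(G)-1/L\}$. Let $\epsilon\downarrow0$ and $L\to\infty$, and apply Lemma~\ref{lem:martingale} with $a=eq$. The matching upper bound is Theorem~\ref{thm:main}.
\end{proof}

\section{Uniform consistency for symmetric observations}\label{sec:signs}

Let $(X_{ki})$ be an $N\times m$ data matrix. For each nonzero column define
\begin{equation}\label{eq:selfnorm}
 T_i=\frac{\sum_kX_{ki}}{(\sum_kX_{ki}^2)^{1/2}},\qquad
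 w_i=\frac{(\sum_kX_{ki}^4)^{1/4}}{(\sum_kX_{ki}^2)^{1/2}},\qquad
 P_i=2\bar\Phi\Big(\frac{|T_i|}{1+w_i^\alpha}\Big).
\end{equation}
A zero column receives $P_i=1$. For independent identically distributed entries with a finite fourth moment, the correction $w_i^\alpha$ is of order $N^{-\alpha/4}$.

\begin{theorem}[Distribution-free FDR consistency]\label{thm:signs}
Fix $0<\alpha<2$. Suppose the vectors $(X_{ki})_{i\in I_0}$, $1\le k\le N$, are independent, and each has the same law as its negative. Let $u=\pi_0q>0$. Then BH applied to \eqref{eq:selfnorm} satisfies
\[
 \Prob(\FDP\ge x)\le C_\alpha u/x,\qquad \FDR\le C_\alpha u\{1+\log(1/u)\},
\]
where $C_\alpha$ depends only on $\alpha$.
\end{theorem}

The reduction to random signs follows \citet{Efron}. The interpolation below is a symmetrized Lindeberg replacement of the kind used by \citet{DengZhang}. It needs only constant accuracy, because the replication argument of \citet[Appendix~S7.2]{Wei} upgrades a bound at one level to a linear bound at all levels.

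\begin{proof}
Multiply the rows of the null submatrix by independent fair signs $\varepsilon_k$, which preserves its law, and condition on the original submatrix. Zero columns are never rejected and can be discarded. For the remaining $n$ nulls, $T_i=a_i^\top\varepsilon$ with $\|a_i\|_2=1$ and $\|a_i\|_4=w_i$. By the first inequality in \eqref{eq:link} and integration, it suffices to show that their Simes statistic obeys $\Prob(\Simes\le t)\le C_\alpha t$.

Let $\psi$ be the two-sided function of Section~\ref{sec:max}. For integers $b\ge1$ define $x_b>0$ by $\psi(x_b)=b$. Then $x_b^2\asymp b$, $x_b\le\sqrt{2b}$, and $\psi'(x)\le x+1\le3\sqrt b$ on $[0,x_b]$. If $\widehat F$ is the empirical distribution function of the null $p$-values, then
\begin{equation}\label{eq:levels}
 1/\Simes\le e\max\Big\{1,\ \sup_{b\ge1}e^b\widehat F(e^{-b})\Big\}.
\end{equation}
Choose $1/2<\beta<1/\alpha$ and a small constant $c>0$, and put $L_b=\{i:w_i\le cb^{-\beta}\}$. Only finitely many $L_b$ are nonempty.

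\emph{High thresholds.} For $i\notin L_b$, Hoeffding's bound $\Prob(|T_i|\ge x)\le2e^{-x^2/2}$ and the Mills inequality give
\[
 e^b\Prob(P_i\le e^{-b})\le C\sqrt b\,\exp(-x_b^2c^\alpha b^{-\alpha\beta}).
\]
The right side is summable in $b$. By Markov's inequality, with probability at least $3/4$ these indices contribute at most $C(\alpha,\beta,c)$ to every $e^b\widehat F(e^{-b})$.

\emph{Low thresholds.} Let $\ell(x)=1/(1+e^{-x})$ and
\[
 \chi_b(z)=\ell\big(6\sqrt b\,(z-x_b)\big)+\ell\big(6\sqrt b\,(-z-x_b)\big).
\]
Then $\chi_b\ge1/2$ on $|z|\ge x_b$, and
\begin{equation}\label{eq:chi}
 \chi_b(z)\le2\min\{1,e^{-2(b-\psi(z))}\},\qquad
 |\chi_b^{(j)}|\le Cb^{j/2}\chi_b\quad(1\le j\le4).
\end{equation}
For $\xi\in\R^N$ and $k_b=\lceil4+2\log b\rceil$, define
\[
 A_b(\xi)=\frac{e^b}n\sum_{i\in L_b}\chi_b(a_i^\top\xi),\qquad
 U_b=(A_b/360)^{k_b},\qquad U=\sum_bU_b,\qquad F=\frac1{1+U}.
\]

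First let $\xi=G$ be standard Gaussian, and let $\Simes^\circ$ be the two-sided Simes statistic of $(a_i^\top G)_i$. The $j$th smallest of these $p$-values is at least $\Simes^\circ j/n$. Comparing the sum in $A_b$ with an integral, \eqref{eq:chi} gives $A_b\le4/\Simes^\circ$. By \eqref{eq:twosided} and Lemma~\ref{lem:convex}, $\Prob(\Simes^\circ<1/30)\le e/30$. Outside that event $U\le\sum_b3^{-k_b}<0.03$. Hence $\E F(G)>0.85$.

To replace $G$ by $\varepsilon$, put $d_{bik}=k_b\sqrt b\,|a_{ik}|$ and
\[
 D_k(\xi)=\sum_b\sum_{i\in L_b}\frac{U_b}{1+U}\,
 \frac{\chi_b(a_i^\top\xi)}{\sum_{i'\in L_b}\chi_b(a_{i'}^\top\xi)}\,d_{bik}^4 .
\]
The weights here sum to less than one. For $i\in L_b$ we have $\sum_kd_{bik}^4\le C_\beta c^4$, since $\beta>1/2$. Thus $\sum_kD_k\le C_\beta c^4$ everywhere. The chain rule, \eqref{eq:chi} and Jensen's inequality give $|\partial_k^jU|\le C(1+U)D_k^{j/4}$ for $1\le j\le4$, and therefore $|\partial_k^4F|\le CD_k$. The logarithmic derivative in $\xi_k$ of each weight is at most $C\max_{b,\,i\in L_b}d_{bik}$ in absolute value, which is below one for small $c$. Changing $\xi_k$ by $h$ therefore changes $D_k$ by a factor of at most $e^{|h|}$.

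Let $\xi^t$ have independent coordinates, each a fair sign with probability $t$ and standard normal otherwise. The derivative of $\E F(\xi^t)$ in $t$ is the sum over $k$ of the change in expectation when coordinate $k$ is switched from normal to a sign. Expand about $\xi_k=0$. The first three moments agree, so the $k$th change is at most a constant times the mean of $D_k$ with $\xi_k$ set to zero. Since $\E e^{-|\xi_k^t|}\ge1/e$, that mean is at most $e\,\E D_k(\xi^t)$. Summing over $k$ and integrating in $t$ gives $|\E F(\varepsilon)-\E F(G)|\le C_\beta c^4$.

Fix $c$ so that this is at most $0.1$. Then $\E F(\varepsilon)\ge3/4$, which forces $\Prob\{U(\varepsilon)<1\}\ge1/2$. On this event the indices in $L_b$ contribute at most $2A_b\le720$ to $e^b\widehat F(e^{-b})$, for every $b$.

\emph{Replication.} Combining the two ranges with \eqref{eq:levels}, there is $t_0>0$ depending only on $\alpha$ such that $\Prob(\Simes>t_0)\ge1/4$ for every finite family of unit vectors. For $t\le t_0$, apply this to $J=\lfloor t_0/t\rfloor$ copies of the given family, driven by disjoint sets of signs. The Simes statistic of the union is at most $J$ times that of any copy. Hence $\{1-\Prob(\Simes\le t)\}^J\ge1/4$, and
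\[
 \Prob(\Simes\le t)\le\frac{\log4}{J}\le\frac{2\log4}{t_0}\,t .
\]
The last bound is trivial for $t>t_0$.
\end{proof}

\section{Discussion}\label{sec:discussion}

In Wei's proof the factor $e$ comes from a deterministic smoothing step. Theorem~\ref{thm:sharp} shows that it is the true cost of weakening Gaussianity to convex domination: replacing a tail observation by its conditional mean turns the $p$-values in $(0,t)$ into a single value near $t/e$. Any argument that lowers the coefficient for exactly Gaussian statistics must therefore use a property that conditional expectation destroys. Our results do not determine the worst case in that smaller class. For two-sided Gaussian tests Wei's bound remains below \eqref{eq:main} by the additive term $e(e-2)u$.

Three questions are left by the present results. The first is the exact remainder in \eqref{eq:headline}. The second is the best constant in the two-sided tail bound of Theorem~\ref{thm:main}. It is at most $e^2$, and Theorem~\ref{thm:sharp} shows that it is at least $e$. The third is whether Theorem~\ref{thm:signs} holds without the correction $w_i^\alpha$. Our interpolation stops short of thresholds of order $1/w_i$, and the correction is what makes the remaining thresholds summable.

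\end{document}
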